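\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Sharp Delay Conditions for Coordination Control of Compounded-Order Multi-Agent Systems with Fixed and Switching Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study consensus of single integrators with individual Caputo orders $\alpha_i\in(0,1]$ and constant input delays $\tau_i$. For a fixed digraph with a globally reachable node, we give a determinant condition that is necessary and sufficient for convergence to a common limit under all input delays within prescribed bounds and all constant transmission delays. We then treat switching digraphs that are uniformly jointly connected, with bounded time-varying transmission delays. Consensus is reached at an algebraic rate if $k_i\tau_i^{\alpha_i}\le\mu(\alpha_i)$, where $k_i$ bounds the total coupling gain of agent $i$. The constant $\mu(\alpha)$ is optimal for every order: above it, some sufficiently large network diverges. The order $1/2$ is critical, since $\mu(\alpha)=0$ for $\alpha<1/2$ and $\mu(\alpha)>0$ for $\alpha\ge1/2$. We find $\mu$ in closed form on $[1/2,3/5]$; in particular $\mu(1/2)=1/\sqrt{2\pi}$. These results correct and extend a theorem of Yang, Guo, Zhu and Cao.
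\end{abstract}

\noindent\emph{Key words:} consensus; compounded order; switching topology; communication delays; memory.

\section{Introduction}

Fractional derivatives describe processes whose present motion depends on their whole past, such as viscoelastic relaxation \cite{podlubny}. This memory has two consequences for control. Transients decay like powers of time, and a solution cannot be restarted from its current state when the controller switches.

For integer-order agents, consensus with delays is well understood. Olfati-Saber and Murray \cite{olfati} found the exact margin for a common delay on an undirected graph. Tian and Liu \cite{tian} treated diverse input and transmission delays on a fixed digraph. Moreau \cite{moreau} proved consensus on uniformly jointly connected digraphs with transmission delays; see \cite{prosk} for later developments.

Coordination of fractional-order agents was introduced in \cite{cao1}. For a common order and a fixed graph, Shen and Cao \cite{shen1} obtained the exact margin for a common delay, and Shen, Cao and Lu \cite{shen2} obtained sufficient conditions for non-uniform delays; see also \cite{kooch}. Switching topologies have been treated through sufficient conditions \cite{cao2,shenli}, for instance by dwell-time arguments. Yang, Guo, Zhu and Cao \cite{yang} considered compounded-order networks, in which some agents have order $1$ and the others have order $\alpha$. Several orders are considered in \cite{yang2}. Theorem 1 of \cite{yang} asserts consensus on a fixed digraph with a globally reachable node when
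\begin{equation}
\tau_i<\frac{\pi}{2(2\gamma\bar d)^{1/\alpha}},
\label{old}
\end{equation}
where $\gamma$ is the control gain and $\bar d$ is the largest degree. Section 5 shows that (\ref{old}) is conservative for some parameters and insufficient for others.

In this paper each agent has its own order in $(0,1]$ and its own constant input delay. Theorem 1 replaces (\ref{old}) by a condition that is exact on each fixed graph when arbitrary constant transmission delays are allowed. Our main contribution is Theorems 2 and 3. They remove the assumption of a fixed topology and determine the optimal delay bound, among bounds independent of the number of agents, under uniform joint connectivity. No dwell time is needed and the Caputo memory is never reset. To our knowledge, consensus of mixed-order agents under this connectivity assumption is new even without delays, as is the critical role of the order $1/2$.

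Several tools are borrowed. The Gerschgorin frequency test comes from \cite{tian,shen2}, and we claim no novelty for Corollary 1(a) when the orders coincide. Treating unknown delays as free phases is standard \cite{chen}. The sign of an impulse response plays a similar role in string stability \cite{swaroop}, and positive test functions are a usual device of nonoscillation theory \cite{agarwal}. The iteration over scales in Theorem 2 is modelled on H\"older estimates for nonlocal equations \cite{silvestre,allen}.

Section 2 collects facts about a single fractional agent. Section 3 states the problem, and Section 4 proves the results. Examples and conclusions follow in Sections 5 and 6.

\section{Fractional Calculus}

For $a>0$, let $\phi_a(t)=t^{a-1}/\Gamma(a)$ for $t>0$ and $\phi_a(t)=0$ for $t\le0$. A hat denotes the Laplace transform, so that $\hat\phi_a=s^{-a}$ and $\phi_a*\phi_b=\phi_{a+b}$. Powers of $s$ are principal, and $j$ is the imaginary unit. For $\alpha\in(0,1]$, the Caputo equation $x^{(\alpha)}=u$ is understood as $x=x(0)+\phi_\alpha*u$ on $[0,\infty)$.

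We need a form of the classical contour method for Laplace inversion. Put
\[
\Omega_\varepsilon=\{s:\re s>-\varepsilon\log(2+|\im s|)\}\setminus(-\infty,0].
\]

\noindent{\bf Lemma 1.} Let $e^{-\lambda t}f(t)$ be integrable on $(0,\infty)$ for some $\lambda$, and let $f$ be continuous for large $t$. Suppose that $\hat f$ continues analytically to some $\Omega_\varepsilon$, with at most polynomial growth at infinity. Suppose also that, as $s\to0$,
\[
\hat f(s)=\sum_m c_ms^{\beta_m-1}+O(|s|^{\beta-1}),
\]
where the sum is finite, $\beta_m\ge0$ and $\beta>0$. Then
\[
f(t)=\sum_m \frac{c_m t^{-\beta_m}}{\Gamma(1-\beta_m)}+O(t^{-\beta}),\qquad t\to\infty.
\]

\noindent{\bf Proof.} For a large integer $M$, the Bromwich integral of $s^{-M}\hat f(s)e^{st}$ converges absolutely to $(\phi_M*f)(t)$. Move its path to one made of a small arc around $0$, two segments on the rays $\arg s=\pm3\pi/4$, and the two unbounded parts of the curve $\re s=-\frac{\varepsilon}{2}\log(2+|\im s|)$. On that curve $|e^{st}|=(2+|\im s|)^{-\varepsilon t/2}$. Hence for large $t$ we may differentiate $M$ times under the integral, and the unbounded parts contribute an exponentially small amount. Now give the arc radius $1/t$. Hankel's formula yields the sum, and the remainder contributes $O(t^{-\beta})$. \hfill$\square$

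\medskip
We apply the lemma to inverses of matrices $\diag(s^{\alpha_i})+M(s)$, where the entries of $M$ are linear combinations of exponentials $e^{-sr}$ with $0\le r\le h$. If $\varepsilon h<\min_i\alpha_i$, the diagonal part dominates at infinity in $\Omega_\varepsilon$, so the inverse is bounded there. Suppose that the determinant has no zero $s\ne0$ with $\re s\ge0$, and none in a slit disc around $0$. Then, by compactness, the inverse is analytic in $\Omega_\varepsilon$ for small $\varepsilon$.

For $k>0$ and $\tau\ge0$, define
\begin{equation}
Z(s)=1+\frac{s^\alpha e^{s\tau}}{k},\qquad
\kappa(\alpha)=\inf_{0<\psi\le\pi/2}\frac{(\psi+(1-\alpha)\pi/2)^\alpha}{2\sin\psi}.
\label{kappa}
\end{equation}
Note that $\kappa(\alpha)\ge\kappa(1)=1/2$.

\medskip
\noindent{\bf Lemma 2.} If $k\tau^\alpha<\kappa(\alpha)$, then $|Z(s)|>1$ for all $s\ne0$ with $\re s\ge0$. If $k\tau^\alpha>\kappa(\alpha)$, then $|Z(j\omega)|<1$ for some $\omega>0$.

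\noindent{\bf Proof.} Suppose that $|Z(s)|\le1$, where $s\ne0$, $\re s\ge0$ and, by symmetry, $\im s\ge0$. The number $w=Z(s)-1$ has an argument $\theta\in[0,\alpha\pi/2+\tau|s|]$, and $|s|^\alpha/k\le|w|\le-2\cos\theta$. Thus $\psi=\min(\theta,\pi)-\pi/2$ is positive, and
\[
|s|^\alpha\le2k\sin\psi,\qquad \tau|s|\ge\psi+(1-\alpha)\pi/2.
\]
This gives $k\tau^\alpha\ge\kappa(\alpha)$. For the second claim, choose $\psi$ for which the quotient in (\ref{kappa}) is below $k\tau^\alpha$, and put $\omega\tau=\psi+(1-\alpha)\pi/2$. \hfill$\square$

\medskip
The solution of $x^{(\alpha)}(t)=k[y(t)-x(t-\tau)]$ with zero history is $x=g*y$, where
\begin{equation}
g(t)=\sum_{m\ge0}(-1)^mk^{m+1}\phi_{(m+1)\alpha}(t-m\tau),\qquad
\hat g(s)=\frac{k}{s^\alpha+ke^{-s\tau}}.
\label{g}
\end{equation}
For $\tau>0$ the sum is finite at each $t$. Define
\begin{equation}
\mu(\alpha)=\sup\Big\{k\ge0:\ \sum_{m\ge0}(-k)^m\phi_{(m+1)\alpha}(t-m)\ge0\ \text{ for all }t>0\Big\}.
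\label{mu}
\end{equation}

\noindent{\bf Lemma 3.}
\begin{itemize}
\item[(a)] If $k\tau^\alpha<2\kappa(\alpha)$, then $g$ is integrable and $\int_0^\infty g=1$.
\item[(b)] $g\ge0$ if and only if $k\tau^\alpha\le\mu(\alpha)$. Moreover, $\mu(\alpha)\le\kappa(\alpha)$.
\item[(c)] If $g\ge0$, then $g>0$ almost everywhere. There are $c\in(0,1]$ and $r_0>0$ such that the tail $G(r)=\int_r^\infty g$ satisfies
\begin{equation}
rg(r)\ge cG(r),\qquad G(\lambda r)\le\lambda^{-c}G(r)\qquad(r\ge r_0,\ \lambda\ge1).
\label{hazard}
\end{equation}
\end{itemize}

\noindent{\bf Proof.} (a) At a zero of $s^\alpha+ke^{-s\tau}$, the function $Z$ formed with gain $k/2$ equals $-1$. By Lemma 2 there is no such zero with $\re s\ge0$. Near $0$ we have $\hat g=1-s^\alpha/k+O(|s|^{\min(2\alpha,1)})$. Lemma 1 gives $g=O(t^{-2})$ for $\alpha=1$, and
\begin{equation}
g(t)\sim\frac{\alpha}{k\Gamma(1-\alpha)}\,t^{-1-\alpha}\qquad\text{for }\alpha<1.
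\label{tail}
\end{equation}
So $g$ is integrable, with integral $\hat g(0+)=1$.

(b) For $\tau=0$, $g=kt^{\alpha-1}E_{\alpha,\alpha}(-kt^\alpha)$ is the classical relaxation kernel, which is positive \cite{gorenflo}. For $\tau>0$, rescaling time replaces $(k,\tau)$ by $(k\tau^\alpha,1)$. Take $\tau=1$ and write $g_k$ for $g$. If $g_k\ge0$ and $0<k'<k$, then for large $s$
\[
\hat g_{k'}=\frac{k'}{k}\,\hat g_k\sum_{m\ge0}\big[(1-k'/k)e^{-s}\hat g_k\big]^m,
\]
so $g_{k'}\ge0$. The set in (\ref{mu}) is therefore an interval, and it is closed by continuity in $k$.

If $\mu(\alpha)>\kappa(\alpha)$, take $k$ slightly above $\kappa(\alpha)$. Then $g$ is a probability density, so $|Z(j\omega)|=1/|\hat g(j\omega)|\ge1$ for all $\omega$. This contradicts Lemma 2.

(c) Let $\tau>0$. On $(m\tau,(m+1)\tau)$, $g$ agrees with a finite sum that is analytic on $(m\tau,\infty)$. Its last term dominates at infinity, so its zeros are isolated. Thus $g>0$ almost everywhere.

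For $\alpha<1$, (\ref{tail}) gives $rg(r)/G(r)\to\alpha$. For $\alpha=1$, we have $g'(t)=-kg(t-\tau)\le0$ on $(0,\infty)$, whence $kG(r)=g(r+\tau)\le g(r)$. This proves the first inequality in (\ref{hazard}). Integrating $-G'/G\ge c/r$ gives the second. \hfill$\square$

\section{Problem statement}

Consider $n\ge2$ agents and a weighted digraph with adjacency matrix $A=[a_{il}]$, where $a_{il}\ge0$ and $a_{ii}=0$. There is an edge from $i$ to $l$ when $a_{il}>0$, that is, when agent $i$ uses the state of agent $l$. Put $d_i=\sum_la_{il}$ and $L=\diag(d_i)-A$. A node is \emph{globally reachable} if there is a path to it from every other node. Let $V_0$ be the set of such nodes and $V_1$ its complement. The following facts are standard consequences of Perron--Frobenius theory \cite{berman}.

\medskip
\noindent{\bf Lemma 4.} If $V_0\ne\emptyset$, then with respect to $(V_0,V_1)$
\[
L=\begin{pmatrix}L_{00}&0\\L_{10}&L_{11}\end{pmatrix}.
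\]
The block $L_{11}$ is nonsingular. For $\gamma>0$, $\operatorname{adj}(\gamma L_{00})=\one\xi^T$, where $\xi$ is a positive left null vector of $L_{00}$.

\medskip
Agent $i$ has order $\alpha_i\in(0,1]$ and obeys, for $t\ge0$,
\begin{equation}
x_i^{(\alpha_i)}(t)=u_i(t)=-\gamma\sum_l a_{il}(t)\big[x_i(t-\tau_i)-x_l(t-\tau_i-\sigma_{il}(t))\big].
\label{sys}
\end{equation}
Here $\gamma>0$, the $\tau_i\ge0$ are constant \emph{input delays}, and the $\sigma_{il}(t)\ge0$ are \emph{transmission delays}, with $\sigma_{ii}=0$. The functions $a_{il}$ and $\sigma_{il}$ are bounded and Borel measurable. Fix $h>0$ with $\tau_i+\sigma_{il}(t)\le h$. By Picard iteration, each continuous history on $[-h,0]$ determines a unique continuous solution, which grows at most exponentially. The model of \cite{yang} has constant weights, $\sigma_{il}=0$ and $\alpha_i\in\{1,\alpha\}$.

As in \cite{yang}, the system \emph{reaches consensus} if $x_i(t)-x_l(t)\to0$ for all $i,l$ and all histories. The topology is \emph{uniformly jointly connected} if there are $T,\eta>0$ such that, for each $t\ge0$, the digraph with edges
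\[
\Big\{(i,l):\int_t^{t+T}a_{il}(r)\,dr\ge\eta\Big\}
\]
has a globally reachable node. This node may depend on $t$.

\section{Coordination control for compounded-order systems with delays}

\subsection{Fixed topology}

Given bounds $\bar\tau_i\ge0$, let $Q(\omega)=\diag(q_i(\omega))$, where
\[
q_i(\omega)=\min_{0\le\tau\le\bar\tau_i}\big|(j\omega)^{\alpha_i}+\gamma d_ie^{-j\omega\tau}\big|.
\]
Explicitly,
\[
q_i(\omega)^2=\omega^{2\alpha_i}+(\gamma d_i)^2+2\gamma d_i\omega^{\alpha_i}\cos\big(\min\{\pi,\ \alpha_i\pi/2+\omega\bar\tau_i\}\big).
\]
Put $\alpha_0=\min_{i\in V_0}\alpha_i$ and $\alpha_*=\min_i\alpha_i$.

\medskip
\noindent{\bf Theorem 1.} Let the topology be fixed and have a globally reachable node. The following are equivalent.
\begin{itemize}
\item[(a)] For all $\tau_i\in[0,\bar\tau_i]$, all constant $\sigma_{il}\ge0$ and all histories, the states of (\ref{sys}) converge to a common limit $x^*$.
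\item[(b)] $\det(Q(\omega)-\gamma A)\ne0$ for all $\omega>0$.
\end{itemize}
Suppose that they hold. If $\alpha_0<1$, then
\begin{equation}
x^*=\frac{\sum_{i\in V_0,\ \alpha_i=\alpha_0}\xi_ix_i(0)}{\sum_{i\in V_0,\ \alpha_i=\alpha_0}\xi_i}.
\label{limit}
\end{equation}
If $\alpha_*<1$, then
\begin{equation}
\lim_{t\to\infty}t^{\alpha_*}\gamma(Lx(t))_i=
\begin{cases}(x_i(0)-x^*)/\Gamma(1-\alpha_*),&\alpha_i=\alpha_*,\\0,&\alpha_i>\alpha_*.\end{cases}
\label{rate}
\end{equation}

\noindent{\bf Proof.} Let $S(s)=\diag(s^{\alpha_i})$. Let $L(s)$ have diagonal entries $d_ie^{-s\tau_i}$ and off-diagonal entries $-a_{il}e^{-s(\tau_i+\sigma_{il})}$. With $\Delta(s)=S(s)+\gamma L(s)$, the transform of (\ref{sys}) is
\begin{equation}
\Delta(s)\hat x(s)=b(s):=s^{-1}S(s)x(0)+H(s).
\label{laplace}
\end{equation}
Here $H$ is the transform of a bounded function supported in $[0,h]$, and $|H(j\omega)|\le C\int_{-h}^0|x|$.

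\emph{Step 1: the origin.} Below, $\delta>0$ is a sufficiently small exponent. Near $0$ the block $\Delta_{11}$ is invertible, and $\Delta_{00}-\gamma L_{00}=O(|s|^{\alpha_0})$. Also $(L(s)\one)_i=s\sum_la_{il}\sigma_{il}+O(|s|^2)$. Lemma 4 gives
\begin{equation}
\det\Delta_{00}(s)=\xi^T\Delta_{00}(s)\one+O(|s|^{2\alpha_0})=ws^{\alpha_0}\big(1+O(|s|^\delta)\big).
\label{det}
\end{equation}
If $\alpha_0<1$, then $w$ is the denominator in (\ref{limit}). If $\alpha_0=1$, then $w=\sum_{i\in V_0}\xi_i(1+\gamma\sum_la_{il}\sigma_{il})$. In both cases $w>0$, so $\det\Delta$ has no zero in a slit disc around $0$. One disc serves for all delays in a bounded set.

\emph{Step 2: the right half-plane.} Assume (b). The matrix $Q(\omega)-\gamma A$ has nonpositive off-diagonal entries, so the least real part of its eigenvalues is itself an eigenvalue. This number is continuous in $\omega$ and positive for large $\omega$. By (b) it is positive for all $\omega>0$. The matrix is thus a nonsingular M-matrix, and there is a vector $v>0$ with $(Q(\omega)-\gamma A)v>0$ \cite{berman}. It follows that $\Delta(j\omega)\diag(v)$ is strictly diagonally dominant for all admissible delays.

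Now multiply all delays by $\lambda\in[0,1]$. The nonzero roots of $\det\Delta$ in $\re s\ge0$ stay in a fixed bounded set. They avoid a fixed disc around $0$, and they avoid the imaginary axis. By the argument principle their number does not depend on $\lambda$. For $\lambda=0$ there are none, because $|s^{\alpha_i}+\gamma d_i|>\gamma d_i$. Hence there are none for $\lambda=1$.

\emph{Step 3: limit and rate.} Near $0$, the $V_0$-part of $b$ is $s^{\alpha_0-1}(z+O(|s|^\delta))$ for a constant vector $z$. If $\alpha_0<1$, then $z_i=x_i(0)$ when $\alpha_i=\alpha_0$, and $z_i=0$ otherwise. The $V_1$-part of $b$ is $O(|s|^{\delta-1})$. Solve (\ref{laplace}) on $V_0$ using (\ref{det}) and Lemma 4, and then on $V_1$ using $-L_{11}^{-1}L_{10}\one=\one$. This gives
\[
\hat x(s)=x^*\one/s+O(|s|^{\delta-1}),\qquad x^*=\xi^Tz/w.
\]
By Steps 1 and 2, Lemma 1 applies and proves (a) and (\ref{limit}). If $\alpha_*<1$, take $\delta\le1-\alpha_*$ and substitute this expansion into (\ref{laplace}):
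\[
\gamma L\hat x(s)=s^{-1}S(s)(x(0)-x^*\one)+O(|s|^{\alpha_*+\delta-1}).
\]
Lemma 1 now gives (\ref{rate}).

\emph{Step 4: necessity.} Let $Q(\omega)-\gamma A$ be singular for some $\omega>0$. Choose each $\tau_i$ to attain the minimum in $q_i(\omega)$, and write $\Delta_{ii}(j\omega)=q_i(\omega)e^{j\theta_i}$. Choose $\sigma_{il}\ge0$ with $e^{-j\omega(\tau_i+\sigma_{il})}=e^{j\theta_i}$ for $l\ne i$. Then
\[
\Delta(j\omega)=\diag(e^{j\theta_i})(Q(\omega)-\gamma A),
\]
so $v^T\Delta(j\omega)=0$ for some $v\ne0$.

Choose a real $x(0)$ with $v^TS(j\omega)x(0)\ne0$, and a history with very small $\int_{-h}^0|x|$. Then $v^Tb(j\omega)\ne0$. If $x(t)$ converged, we would have $\varepsilon\hat x(j\omega+\varepsilon)\to0$ as $\varepsilon\downarrow0$. Since $v^T\Delta(j\omega+\varepsilon)=O(\varepsilon)$, (\ref{laplace}) would give $v^Tb(j\omega)=0$. Hence (a) fails. \hfill$\square$

\medskip
\noindent{\bf Corollary 1.} (a) On a fixed digraph with a globally reachable node, the states converge to a common limit for all constant transmission delays if $\gamma d_i\tau_i^{\alpha_i}<\kappa(\alpha_i)$ for every $i$.

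(b) Let $k\tau^\alpha>\kappa(\alpha)$. Every sufficiently long directed ring with $\alpha_i=\alpha$, $\tau_i=\tau$, $\gamma d_i=k$ and $\sigma_{il}=0$ has a solution with unbounded disagreement.

\noindent{\bf Proof.} (a) Take $\bar\tau_i=\tau_i$. Lemma 2 gives $q_i(\omega)>\gamma d_i$, which is also clear when $d_i=0$. So $Q(\omega)-\gamma A$ is strictly diagonally dominant.

(b) By Lemma 2, $|Z|<1$ somewhere in $\re s>0$, while $|Z|>1$ on the positive axis. The image of the open half-plane under $Z$ is open and connected, so it contains an arc of the unit circle. For all large $n$ it therefore contains an $n$-th root of unity $\zeta=Z(s_0)\ne1$.

Let agent $i$ use agent $i+1$ modulo $n$. Then $z=\sum_i\zeta^{-i}x_i$ is a linear combination of differences of states. It solves $z^{(\alpha)}(t)=-\lambda z(t-\tau)$ with $\lambda=k(1-\zeta)$. For a constant history with $z(0)\ne0$,
\[
\hat z(s)=\frac{z(0)}s\Big(1-\frac{\lambda}{s^\alpha+\lambda e^{-s\tau}}\Big)
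\]
has a pole at $s_0$. Hence $z$ is unbounded. \hfill$\square$

\subsection{Switching topology}

\noindent{\bf Theorem 2.} (a) Let the topology be uniformly jointly connected, and let $\gamma d_i(t)\le k_i$ for constants $k_i>0$. Suppose that
\begin{equation}
k_i\tau_i^{\alpha_i}\le\mu(\alpha_i),\qquad i=1,\dots,n.
\label{main}
\end{equation}
Then, for any bounded transmission delays $\sigma_{il}(t)$, there is $\beta>0$ such that every solution of (\ref{sys}) is bounded and satisfies
\[
\max_{i,l}|x_i(t)-x_l(t)|=O(t^{-\beta}).
\]

(b) Let $k\tau^\alpha>\mu(\alpha)$. There is a finite, uniformly jointly connected network with $\alpha_i=\alpha$, $\tau_i=\tau$, $\gamma d_i(t)\le k$ and $\sigma_{il}=0$ that has a solution with exponentially growing disagreement.

\medskip
\noindent{\bf Proof of (a).} Let $g_i$ be the kernel (\ref{g}) for $(\alpha_i,k_i,\tau_i)$, and let $G_i$ be its tail. By Lemma 3 the $g_i$ are probability densities, positive almost everywhere, and (\ref{hazard}) holds with common constants $c$ and $r_0$. Inequalities between vectors and scalars are meant componentwise.

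Connectivity reduces the oscillation over windows of a fixed length (Step 2). This alone does not suffice, because memory keeps reintroducing old disagreement. We therefore extend the reduction to all time scales with a single constant (Step 3), and then weigh it against the remote past (Steps 4 and 5).

\emph{Step 1: an averaging equation.} Put
\[
y_i(t)=x_i(0)\quad(t<0),\qquad y_i(t)=x_i(\max\{t-\tau_i,0\})+u_i(t)/k_i\quad(t\ge0).
\]
The function $z=x_i-x_i(0)$ on $[0,\infty)$, extended by zero, solves
\[
z^{(\alpha_i)}(t)=k_i[y_i(t)-x_i(0)-z(t-\tau_i)].
\]
Since $\int g_i=1$, it follows that
\begin{equation}
x_i(t)=\int_0^\infty g_i(r)y_i(t-r)\,dr,\qquad t\ge0.
\label{xy}
\end{equation}
Let $p_{il}=\gamma a_{il}/k_i$ for $l\ne i$, and $p_{ii}=1-\gamma d_i/k_i$. Then $y=\mathcal Ay$ on $[h,\infty)$, where
\[
(\mathcal Ay)_i(t)=\sum_lp_{il}(t)\int_0^\infty g_l(r)\,y_l(t-\tau_i-\sigma_{il}(t)-r)\,dr.
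\]
The operator $\mathcal A$ is positive, and $\mathcal A\one=\one$. For $0\le t_1<t_2$, call a bounded Borel function $f:(-\infty,t_2]\to\mathbb R^n$ a \emph{solution on} $[t_1,t_2]$ if $f=\mathcal Af$ there. Its restriction to $(-\infty,t_1)$ is its \emph{data}. We use the following comparison principle.

\begin{quote}
Let $f$ be bounded and Borel, with $f\ge0$ before $t_1$. Suppose that for each $i$ and each $t\in[t_1,t_2]$, either $f_i(t)\ge0$ or $f_i(t)\ge(\mathcal Af)_i(t)$. Then $f\ge0$ on $[t_1,t_2]$.
\end{quote}

To prove it, choose $\rho>0$ with $\int_0^\rho g_l\le1/2$ for all $l$. The supremum $M$ of the negative parts of the $f_i$ on $[t_1,t_1+\rho]$ satisfies $M\le M/2$, so it is zero. Repeat on successive intervals. The same contraction shows that bounded data determine a unique solution. Comparison with constants shows that a solution stays in any closed interval containing its data. In particular $y$ is bounded, and so is $x$.

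\emph{Step 2: one window.} Put $\ell=\max\{1+n(T+h)+h,\ r_0+h\}$. We claim that there is $\varepsilon_1>0$ such that every solution $f$ on $[t,t+3\ell]$ with $0\le f\le1$ satisfies
\begin{equation}
f\ge\varepsilon_1\ \text{ on }[t+\ell,t+3\ell]\qquad\text{or}\qquad 1-f\ge\varepsilon_1\ \text{ on }[t+\ell,t+3\ell].
\label{alt}
\end{equation}

Since $g_l>0$ almost everywhere, for each $\theta>0$ there is $\chi(\theta)>0$ such that $\int_0^{3\ell}g_l\varphi\ge\chi(\theta)$ for all $l$, whenever $0\le\varphi\le1$ and $\int_0^{3\ell}\varphi\ge\theta$. Define
\[
T_m=t+1+m(T+h),\qquad\theta_0=\tfrac12,\qquad
\theta_{m+1}=\min\Big\{\theta_m,\ \frac{\gamma\eta\,\chi(\theta_m)}{\max_ik_i}\Big\}.
\]
For $0\le m\le n$, let $U_m=\{i:\int_t^{T_m}f_i\ge\theta_m\}$, and define $U'_m$ in the same way from $1-f$. Both sets increase with $m$, and together they contain all agents.

If $l\in U_m$, then $\int_0^\infty g_l(r)f_l(t'-r)\,dr\ge\chi(\theta_m)$ for $t'\in[T_m,t+3\ell]$. Hence each $i$ with $\int_{T_m+h}^{T_{m+1}}a_{il}\ge\eta$ belongs to $U_{m+1}$. The same holds for $U'_m$. The joint graph on $[T_m+h,T_{m+1}]$ has a globally reachable node, which lies in $U_m$ or in $U'_m$. That set gains a member unless it already contains all agents. Consequently $U_n$ or $U'_n$ contains all agents. One more use of $f=\mathcal Af$ gives (\ref{alt}) with $\varepsilon_1=\chi(\theta_n)$.

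\emph{Step 3: all time scales.} Put $\varepsilon=c\varepsilon_1/12$. Let $R=N\ell$, where $N\ge1$ is any integer, and let $f$ be a solution on $[t_1,t_1+3R]$ with $0\le f\le1$. We claim that
\begin{equation}
f\ge\varepsilon\ \text{ on }[t_1+2R,t_1+3R]\qquad\text{or}\qquad1-f\ge\varepsilon\ \text{ there}.
\label{scale}
\end{equation}

Apply (\ref{alt}) at $t=t_1+(m-1)\ell$ for $m=1,\dots,N$. After replacing $f$ by $1-f$ if necessary, the first alternative holds for at least half of these $m$. Let $E$ be the union of the corresponding intervals $[t_1+m\ell,t_1+(m+1)\ell)$. Then
\[
E\subset[t_1,t_1+2R],\qquad R/2\le|E|\le R,\qquad f\ge\varepsilon_1\ \text{ on }E^+:=E+[0,\ell].
\]
Consider the scalar functions
\[
v(t)=\frac{2\varepsilon}{R}\,|E\cap(-\infty,t]|,\qquad w=v+\frac{\varepsilon_1}{2}1_E.
\]
We have $w=0$ before $t_1$ and $w\le\varepsilon_1$ everywhere. So $f\ge w$ before $t_1$ and on $E^+$.

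Let $t\in[t_1,t_1+3R]\setminus E^+$ and $t'\in[t-h,t]$. Then $E$ does not meet $[t-\ell,t]$, so $v(t')=w(t)$. Moreover $r_0\le t'-r\le3R$ for all $r\in E':=E\cap(-\infty,t']$. By Fubini's theorem and (\ref{hazard}),
\[
\int_0^\infty g_l(r)[v(t')-v(t'-r)]\,dr
=\frac{2\varepsilon}{R}\int_{E'}G_l(t'-r)\,dr
\le\frac{6\varepsilon}{c}\int_{E'}g_l(t'-r)\,dr.
\]
As $6\varepsilon/c=\varepsilon_1/2$, this says that $\int_0^\infty g_l(r)w(t'-r)\,dr\ge w(t)$. Thus $\mathcal A(w\one)\ge w\one$ at $t$. The comparison principle, applied to $f-w\one$, gives $f\ge w$. Since $v\ge\varepsilon$ from $t_1+2R$ on, (\ref{scale}) follows.

\emph{Step 4: the remote past.} Let $R\ge\ell$ and $K\ge5$. Let $f$ be a solution on $[t_0-3R,t_0]$ whose data lie in $[-1,1]$ and vanish on $[t_0-KR,t_0-3R)$. We claim that
\begin{equation}
|f_i|\le5(K-4)^{-c}\qquad\text{on }[t_0-3R,t_0].
\label{remote}
\end{equation}

Put
\[
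\nu=(K-4)^{-c},\qquad v(t)=\frac{\nu}{R}\max\{t-t_0+5R,0\},\qquad w=v+1_{(-\infty,t_0-KR)}.
\]
Let $t\in[t_0-3R,t_0]$ and $t'\in[t-h,t]$. Then $t'\ge t_0-4R$, so $v(t')-v(t'-r)\ge\nu$ for $r\ge R$. By (\ref{hazard}),
\[
\int_0^\infty g_l(r)w(t'-r)\,dr\le v(t')-\nu G_l(R)+G_l((K-4)R)\le v(t')\le w(t).
\]
Comparison gives $\pm f\le w$, which proves (\ref{remote}).

\emph{Step 5: iteration.} Return to $y$ and fix $t_0>h$. Let $J(r)$ be the smallest closed interval containing all values $y_i(t)$ with $t\in[t_0-r,t_0]$, and let $W(r)$ be its length. By Step 1, $W(r)\le W_\infty$ for a constant independent of $r$ and $t_0$.

Let $R$ be a positive multiple of $\ell$ with $t_0-3R\ge h$, and let $K\ge5$ be an integer. Let $\Pi_m$ be the nearest-point projection onto $J(K^mR)$, applied componentwise. On $(-\infty,t_0-3R)$ write
\[
y=\Pi_1y+\sum_{m\ge1}(\Pi_{m+1}y-\Pi_my).
\]
The sum is finite because $y$ is constant for negative times. On $[t_0-3R,t_0]$, $y$ is the sum of the solutions with these data. The first solution has values in $J(KR)$, so (\ref{scale}) applies to it after an affine change. The $m$-th difference vanishes on $[t_0-K^mR,t_0-3R)$ and is bounded by $W(K^{m+1}R)$, so (\ref{remote}) applies with $K^m$ in place of $K$. Therefore
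\begin{equation}
W(R)\le(1-\varepsilon)W(KR)+10\sum_{m\ge1}(K^m-4)^{-c}\,W(K^{m+1}R).
\label{rec}
\end{equation}

Choose $K$ large, and then $\beta\in(0,c)$ small, so that
\[
\vartheta:=(1-\varepsilon)K^\beta+10\sum_{m\ge1}(K^m-4)^{-c}K^{(m+1)\beta}<1.
\]
Let $M$ be the maximum of $W(R)R^{-\beta}$ over $R\in\{\ell,K\ell,K^2\ell,\dots\}$. It is attained because $W$ is bounded. If a maximizing $R$ satisfies $t_0-3R\ge h$, then (\ref{rec}) gives $M\le\vartheta M$, so $M=0$. Otherwise $R>(t_0-h)/3$. In both cases
\[
M\le W_\infty\big((t_0-h)/3\big)^{-\beta}.
\]
Finally, $W(r)\le M(\ell+Kr)^\beta$ for all $r\ge0$, so (\ref{xy}) yields
\[
|x_i(t_0)-y_1(t_0)|\le M\int_0^\infty g_i(r)(\ell+Kr)^\beta\,dr.
\]
The integral is finite, since $G_i(r)=O(r^{-c})$ and $\beta<c$. This proves (a). \hfill$\square$

\medskip
\noindent{\bf Proof of (b).} Decreasing $k$, we may assume that $\mu(\alpha)<k\tau^\alpha<2\kappa(\alpha)$. By Lemma 3, $\int g=1$ and $g$ is negative somewhere. As $g$ is left-continuous, $1<\int|g|<\infty$. Choose $\lambda>0$ small and $P$ large so that
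\[
\int_0^P|g(r)|e^{-\lambda r}dr-\int_P^\infty|g(r)|e^{-\lambda r}dr>e^{\lambda\tau}.
\]
Define $b(-r)=\operatorname{sgn}g(r)$ for $0\le r<P$, and extend it by $b(t+P)=-b(t)$. The function
\[
B(t)=\int_0^\infty g(r)e^{-\lambda r}b(t-r)\,dr
\]
is continuous, satisfies $B(t+P)=-B(t)$, and has $B(0)>(1+2\varepsilon)e^{\lambda\tau}$ for some $\varepsilon>0$. Take $N$ so large that, for every $t$, at least two of the numbers $B(t+2Pi/N)$, $1\le i\le N$, exceed $(1+2\varepsilon)e^{\lambda\tau}$ and at least two are below $-(1+2\varepsilon)e^{\lambda\tau}$.

For $1\le i\le N$ and $t\ge0$, put $y_i(t)=e^{\lambda t}b(t+2Pi/N)$ and $x_i=g*y_i$, with zero history. Then
\begin{equation}
x_i^{(\alpha)}(t)=k[y_i(t)-x_i(t-\tau)],\qquad e^{-\lambda t}x_i(t)-B(t+2Pi/N)\to0.
\label{grow}
\end{equation}
The numbers $e^{-\lambda t}x_l(t-\tau)$ are bounded. There is $t_*$ such that, for $t\ge t_*$ and each $i$, one of them with $l\ne i$ exceeds $1+\varepsilon$ and another with $l\ne i$ is below $-1-\varepsilon$. Since $|e^{-\lambda t}y_i(t)|\le1$, we can write
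\[
y_i(t)=\sum_{l\ne i}p_{il}(t)x_l(t-\tau),\qquad\sum_{l\ne i}p_{il}(t)=1,\qquad p_{il}(t)\ge p_0>0.
\]
To do so, give every $l\ne i$ a small fixed weight $p_0$, and split the remaining weight between the first maximizing index and the first minimizing index. The resulting weights are Borel. Put $a_{il}=kp_{il}/\gamma$. Then (\ref{grow}) is (\ref{sys}) for $t\ge t_*$.

To cover $[0,t_*)$, add two agents with constant histories $\pm e^{\lambda t_*}$. They use no neighbour before $t_*$, so they stay constant until then. During this period, write each $y_i(t)$ as a convex combination of their two states and choose the weights accordingly. From $t_*$ on, both use agent $1$ with weight $k/\gamma$, and nobody uses them. This network is uniformly jointly connected with $T=t_*+1$. Its disagreement at time $t-\tau$ exceeds $2e^{\lambda t}$ for all $t\ge t_*$. \hfill$\square$

\medskip
It remains to find out when (\ref{main}) allows a positive delay. The value $\mu(1)=1/e$ is classical: the fundamental solution of $\dot x(t)=-kx(t-1)$ has no sign change exactly when $k\le1/e$ \cite{agarwal}.

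\medskip
\noindent{\bf Theorem 3.} The constant (\ref{mu}) satisfies
\begin{align}
\mu(\alpha)&=0,&&0<\alpha<1/2,\label{m1}\\
\mu(\alpha)&=2^{\alpha-1}\,\Gamma(2\alpha)/\Gamma(\alpha),&&1/2\le\alpha\le3/5,\label{m2}\\
\mu(\alpha)&\ge(2\alpha)^{\alpha-1}/(e\,\Gamma(\alpha)),&&1/2<\alpha<1.\label{m3}
\end{align}

\noindent{\bf Proof.} Take $\tau=1$. On $(0,2]$ we have $g=kF$, where
\[
F(t)=\phi_\alpha(t)-k\phi_{2\alpha}(t-1).
\]
If $\alpha<1/2$ and $k>0$, then $F(t)\to-\infty$ as $t\downarrow1$. This proves (\ref{m1}). The requirement $F(2)\ge0$ gives the upper bound in (\ref{m2}).

For the lower bounds, it suffices to find Laplace transformable functions $m\ge0$ and $f$ with
\begin{equation}
s^\alpha\hat m=1-\hat f,\qquad f(t)\ge km(t-1)\ \text{ a.e.}
\label{test}
\end{equation}
Indeed, $\rho=f-km(\cdot-1)$ is then nonnegative and $(s^\alpha+ke^{-s})\hat m=1-\hat\rho$. So $\hat g=k\hat m\sum_{p\ge0}\hat\rho^{\,p}$ for large $s$, and $g\ge0$. The first condition in (\ref{test}) says that $\phi_{1-\alpha}*m$ is absolutely continuous, starts at $1$, and has derivative $-f$.

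\emph{Proof of (\ref{m2}).} Let $k=\phi_\alpha(2)\Gamma(2\alpha)$, which is the asserted value. On $(1,\infty)$, $F$ is decreasing and convex, with
\[
F(2)=0,\qquad F'(2)=-\phi_\alpha(2)(3\alpha-1)/2.
\]
Put $m=F1_{(0,2)}\ge0$ and $z=-F1_{[2,\infty)}$. Then $m=F+z$, the function $z$ is absolutely continuous, and $0\le z'\le-F'(2)$. The first condition in (\ref{test}) holds with
\[
f(t)=k\phi_\alpha(t-1)-(\phi_{1-\alpha}*z')(t).
\]
For $t<2$ we have $f(t)=km(t-1)$. For $t>3$ we have $m(t-1)=0$, and $f=-(\phi_{1-\alpha}*m)'\ge0$ because $m\ge0$ is supported in $[0,2]$. For $2<t<3$,
\[
f(t)-km(t-1)\ge\phi_\alpha(2)\Big[k(t-2)^{2\alpha-1}-\frac{3\alpha-1}{2\Gamma(2-\alpha)}(t-2)^{1-\alpha}\Big].
\]
As $2\alpha-1\le1-\alpha$, it remains to check that $k\ge(3\alpha-1)/(2\Gamma(2-\alpha))$. By the duplication formula, this is
\[
\Gamma(\alpha+\tfrac12)\Gamma(2-\alpha)\ge\sqrt\pi\,(3\alpha-1)2^{1-3\alpha}.
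\]
By log-convexity of $\Gamma$, the left side is at least $\Gamma(5/4)^2>0.82$. The right side increases on $[1/2,3/5]$ and is below $0.815$ at $3/5$.

\emph{Proof of (\ref{m3}).} For $b>0$ let $m_b=\phi_\alpha1_{(0,b)}$. Then
\[
(\phi_{1-\alpha}*m_b)(t)=\frac1{\Gamma(\alpha)\Gamma(1-\alpha)}\int_0^{\min(1,b/t)}r^{\alpha-1}(1-r)^{-\alpha}dr.
\]
Differentiation gives $s^\alpha\hat m_b=1-\hat f_b$, where
\[
f_b(t)=\frac{b^\alpha}{\Gamma(\alpha)\,t}\,\phi_{1-\alpha}(t-b).
\]
Let $m$ and $f$ be the averages of $m_{1+r}$ and $f_{1+r}$ against the probability density
\[
p(r)=C(1+r)^{1-\alpha}e^{-r}\phi_{2\alpha-1}(r),\qquad r>0.
\]
The density $e^{-r}\phi_{2\alpha-1}(r)$ has mean $2\alpha-1$, so Jensen's inequality gives $C\ge(2\alpha)^{\alpha-1}$.

The function $e^rp(r)$ is proportional to $((1+r)/r^2)^{1-\alpha}$ and hence decreases. Therefore $\int_r^\infty p\le e^{-r}$ for $r\ge0$, and $m(v)\le e^{1-v}\phi_\alpha(v)$ for all $v>0$. Since $(1+r)e^{-r}$ decreases,
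\begin{align*}
f(1+v)&=\frac{C}{\Gamma(\alpha)(1+v)}\int_0^v(1+r)e^{-r}\phi_{2\alpha-1}(r)\phi_{1-\alpha}(v-r)\,dr\\
&\ge\frac{C}{\Gamma(\alpha)}e^{-v}\phi_\alpha(v)\ \ge\ \frac{C}{e\,\Gamma(\alpha)}\,m(v).
\end{align*}
Thus (\ref{test}) holds with $k=C/(e\,\Gamma(\alpha))$. \hfill$\square$

\medskip
Theorems 2 and 3 have two immediate consequences.

\medskip
\noindent{\bf Corollary 2.} If all input delays vanish, agents of arbitrary orders in $(0,1]$ reach consensus on every uniformly jointly connected topology with bounded weights and bounded transmission delays.

\medskip
\noindent{\bf Corollary 3.} Fix $k>0$ and $\alpha\in(0,1]$. Some positive input delay is tolerated by all uniformly jointly connected networks of order-$\alpha$ agents with $\gamma d_i(t)\le k$, whatever their size, if and only if $\alpha\ge1/2$.

\medskip
\noindent{\bf Remark 1.} The necessity in Theorem 1 uses transmission delays, whereas Corollary 1(b) and Theorem 2(b) do not. The latter two statements allow the number of agents to be large, so a particular small network may tolerate more delay. Theorem 2(a) concerns differences of states. It does not assert that the states converge, and the exponent $\beta$ is not claimed to be optimal.

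\section{Examples}

\noindent{\bf Example 1.} Take three agents of order $1$ on a directed ring with unit weights. Add a fourth agent of order $0.9$ that uses agent $1$ with unit weight. For $\gamma=1$, the right side of (\ref{old}) is approximately $0.727$. With the smaller common delay $\tau=\pi/(3\sqrt3)\approx0.605$ we have
\[
1+j\sqrt3\,e^{j\sqrt3\tau}=e^{2\pi j/3}.
\]
So $x_i(t)=\cos(\sqrt3\,t+2\pi i/3)$ solves the ring equations, and consensus fails. The proof in \cite{yang} tests the Gerschgorin discs only at the phase-crossover frequency, which corresponds to $\psi=\pi/2$ in (\ref{kappa}).

\medskip
\noindent{\bf Example 2.} Let the orders be $1$ and $1/2$, and let $\gamma\bar d=2$. Condition (\ref{old}) requires every delay to be below $\pi/32\approx0.098$. Using the numerical value $\kappa(1/2)\approx0.749$, our delay bounds are as follows.
\begin{center}
\begin{tabular}{lcc}
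 & order $1$ & order $1/2$\\ \hline
fixed topology (Corollary 1) & $0.25$ & $\approx0.140$\\
switching topology (Theorem 2) & $1/(2e)\approx0.184$ & $1/(8\pi)\approx0.040$
\end{tabular}
\end{center}

\noindent{\bf Example 3.} Theorem 1 certifies delays that the degree condition of Corollary 1 rejects. Take two agents with $\gamma=a_{12}=a_{21}=1$, orders $1$ and $1/2$, and bounds $\bar\tau_1=3/5>\kappa(1)$ and $\bar\tau_2=0$. For $0<\omega<2$,
\[
q_1^2\ge1-\omega^2/5,\qquad q_2^2=1+\sqrt{2\omega}+\omega\ge1+2\omega,
\]
and the product of these lower bounds exceeds $1$. For $\omega\ge2$ we have $q_1\ge\omega-1\ge1$ and $q_2>1$. Thus $\det(Q-A)=q_1q_2-1>0$ for all $\omega>0$. By (\ref{limit}), both states tend to $x_2(0)$, whatever the constant transmission delays.

\section{Conclusions}

For agents of arbitrary orders in $(0,1]$ with constant input delays, the optimal size-independent threshold for $k\tau^\alpha$ is $\kappa(\alpha)$ on fixed digraphs with a globally reachable node. It is $\mu(\alpha)$ on uniformly jointly connected switching digraphs, and this threshold is positive exactly when $\alpha\ge1/2$. On a fixed graph, a determinant decides convergence under all constant transmission delays. When some globally reachable agent is fractional, the limit is set by the globally reachable agents of lowest order. We have not found a closed form for $\mu$ on $(3/5,1)$ or the optimal decay exponent under switching. These questions, and time-varying input delays, are left for future work.

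\end{document}
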